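# Superposition Coding Suffices for the Mohammadi Amiri–Gündüz Inner Bounds on the Cache-Aided Gaussian Broadcast Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $K$-user Gaussian broadcast channel (BC) with receiver caches is considered, in which the $k$-th weakest user wants the first $k$ layers of a file. The main theorem of Mohammadi Amiri and Gündüz gives two inner bounds on its capacity region, one proved by superposition coding and the other by dirty paper coding. Both bounds are derived here, for all values of their parameters, from a single superposition code with successive decoding. Dirty paper coding is replaced by a change of the power split and a transfer of bits between the two codewords. The only coding theorem required is the point-to-point Gaussian one, whose short proof is included. The outer bound of the same authors, for uncoded placement and at least as many files as users, is also deduced directly from the known capacity region of the Gaussian BC without caches.

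## I. Introduction

In *coded caching* [1], users store parts of a library before their requests are known, so that one transmission can later serve several of them. The method is adapted to degraded BCs in [2], where subfiles have unequal rates and each receiver searches only the codewords that agree with its cache. In [3], Mohammadi Amiri and Gündüz consider layered files on a Gaussian BC, and deliver more layers to stronger users. Their main result [3, Theorem 1] gives the rates of two schemes: joint cache and superposition coding (CSC), and joint cache and dirty paper coding (CDPC).

The proof in [3], which is the only one we know, builds a separate code for each scheme. CSC superposes [4] two codewords that carry XORs of subfiles. CDPC extends Costa's construction [5] to several receivers with side information. It needs an auxiliary random variable, a binned codebook, the covering lemma, and separate joint typicality analyses for the weakest user of a time slot and for the others.

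We show that the second construction can be omitted. In each time slot, we choose the power split at which plain superposition gives the weakest user its CDPC rate. A stronger user then loses some rate in the first codeword and gains exactly as much in the second. Its excess first-layer bits can be moved to the second codeword, because every other user of the slot has them cached. One inequality between signal-to-noise ratios thus replaces the dirty paper analysis, and one code proves both halves of the theorem.

The placement and the time slots below are those of [3], and the coding tools are standard. Indexing codewords by tuples of messages is known as multiplexing coding; see [6], and [7], where it replaces the XOR for two receivers. Messages are split across superposition levels in [8] and [9]. For three receivers with side information, constraints of the same shape as our (5) are obtained by simultaneous decoding in [10, Table I, group 5]. The power substitution in (4) also appears in an outer bound in [9, Section IV-B]. Without side information, it is classical that dirty paper coding gains nothing on the scalar Gaussian BC, but with side information it is used for inner bounds in [9] and [10]. Our contribution is the observation that the side information in [3] allows it to be eliminated, for any number of users.

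The proof occupies Section IV and the Appendix. Section V, which is independent of it, treats the outer bound of [3].

*Notations:* We write $[i:j]=\{i,\dots,j\}$, $[j]=[1:j]$ and $\bar\alpha=1-\alpha$. The $m\times m$ identity matrix is $I_m$. As in [3], $C^p_s=\frac12\log_2(1+p/s)$ for $p\ge0$ and $s>0$. Hence
$$C^{P-p}_{p+s}+C^p_s=C^P_s,\qquad 0\le p\le P. \tag{1}$$

## II. System Model and Preliminaries

The model is that of [3]. A server holds $N$ files, and file $j$ has layers $W_j^{(1)},\dots,W_j^{(K)}$. All layers are independent, and $W_j^{(i)}$ is uniform on $\lceil 2^{nR^{(i)}}\rceil$ values, where $n$ is the blocklength.

In the *placement phase*, user $k\in[K]$ stores a function of the library that takes at most $2^{nM_k}$ values. In the *delivery phase*, a demand vector $\mathbf d\in[N]^K$ is announced to all terminals, and the server sends $X\in\mathbb R^n$ with $\|X\|^2\le nP$. User $k$ observes
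$$Y_k=X+Z_k,\qquad Z_k\sim\mathcal N(0,\sigma_k^2I_n),\qquad \sigma_1^2\ge\dots\ge\sigma_K^2>0,$$
where the noise is independent of the library. From $Y_k$, $\mathbf d$ and its cache, it estimates layers $1,\dots,k$ of file $d_k$. The error probability $P_e$ is the probability that some user errs under some demand vector.

A tuple $(R_1,\dots,R_K)$ is *achievable* with total cache capacity $M$ if there are codes with arbitrarily small $P_e$ such that $\sum_kM_k\le M$ and $R_k\le\sum_{i\le k}R^{(i)}$ for all $k$. The capacity region $\mathcal C(P,M)$ is the closure of the set of achievable tuples.

Given $t\in[K-1]$, put $t_1=t$, and $t_i=t-1$ for $i\in[2:K-t+1]$. For $i\in[K-t+1]$, let $\mathcal F_i$ be the family of $t_i$-element subsets of $[i:K]$. We index time slots directly by the $(t+1)$-element sets $\mathcal S\subseteq[K]$. For a given $\mathcal S$, we always write
$$l=\min\mathcal S,\qquad \mathcal T=\mathcal S\setminus\{l\}.$$
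Thus $l$ is the weakest user of the slot.

## III. Achievable Rates

In the following statement, $(r_1,r_2)=(0,1)$ gives the CSC bound and $(r_1,r_2)=(1,0)$ gives the CDPC bound.

**Theorem 1** ([3, Theorem 1]). *Fix $t\in[K-1]$ and $(r_1,r_2)\in\{(0,1),(1,0)\}$. Let $R^{(i)}_{\mathcal I}\ge0$ be given for $i\in[K-t+1]$ and $\mathcal I\in\mathcal F_i$. Put $R^{(i)}=\sum_{\mathcal I\in\mathcal F_i}R^{(i)}_{\mathcal I}$ for these $i$, put $R^{(i)}=0$ for larger $i$, and let*
$$R_k=\sum_{i=1}^kR^{(i)},\qquad M=N\Big(tR^{(1)}+(t-1)\sum_{i=2}^{K-t+1}R^{(i)}\Big). \tag{2}$$
*Suppose there are $\alpha_{\mathcal S},\lambda_{\mathcal S}\in[0,1]$, with $\sum_{\mathcal S}\lambda_{\mathcal S}=1$, such that every $(t+1)$-element set $\mathcal S\subseteq[K]$ satisfies*
$$R^{(1)}_{\mathcal S\setminus\{k\}}\le\lambda_{\mathcal S}\,C^{\alpha_{\mathcal S}P}_{r_2\bar\alpha_{\mathcal S}P+\sigma_k^2},\qquad k\in\mathcal S, \tag{3a}$$
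$$R^{(l+1)}_{\mathcal T\setminus\{k\}}\le\lambda_{\mathcal S}\,C^{\bar\alpha_{\mathcal S}P}_{r_1\alpha_{\mathcal S}P+\sigma_k^2},\qquad k\in\mathcal T. \tag{3b}$$
*Then $(R_1,\dots,R_K)\in\mathcal C(P,M)$.*

**Remark 1.** In [3], these tuples are called achievable. Since (3) allows rates exactly at channel capacity, this has the usual meaning of membership in the closure; the random coding steps in [3] also need strict inequalities. We show that $c(R_1,\dots,R_K)$ is achievable for every $c\in(0,1)$. No relation between $N$ and $K$ is assumed, and demands may coincide.

## IV. Proof of Theorem 1

### A. Choice of the Power Split

Fix a slot $\mathcal S$, and drop the subscript from $\alpha_{\mathcal S}$ and $\lambda_{\mathcal S}$. For $k\in\mathcal S$, define
$$q=\frac{\bar\alpha P\,\sigma_l^2}{r_1\alpha P+\sigma_l^2}\in[0,P],\qquad a_k=\lambda C^{P-q}_{q+\sigma_k^2},\qquad b_k=\lambda C^q_{\sigma_k^2}. \tag{4}$$
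Here $a_k$ and $b_k$ are the rates at which user $k$ can successively decode codewords of powers $P-q$ and $q$.

**Lemma 1.** *For either value of $(r_1,r_2)$, conditions (3) imply that, for all $k\in\mathcal T$,*
$$R^{(1)}_{\mathcal S\setminus\{l\}}\le a_l, \tag{5a}$$
$$R^{(l+1)}_{\mathcal T\setminus\{k\}}\le b_k, \tag{5b}$$
$$R^{(1)}_{\mathcal S\setminus\{k\}}+R^{(l+1)}_{\mathcal T\setminus\{k\}}\le a_k+b_k. \tag{5c}$$

*Proof.* For $k\in\mathcal S$, let $a_k'$ and $b_k'$ denote the expressions on the right of (3a) and (3b). Apply (1) with $p=\bar\alpha P$ for CSC or $p=\alpha P$ for CDPC, and then with $p=q$. This gives
$$a_k'+b_k'=\lambda C^P_{\sigma_k^2}=a_k+b_k,$$
which proves (5c). Since $\sigma_k^2\le\sigma_l^2$,
$$\frac{\bar\alpha P}{r_1\alpha P+\sigma_k^2}\le\frac{\bar\alpha P}{r_1\alpha P\,\sigma_k^2/\sigma_l^2+\sigma_k^2}=\frac q{\sigma_k^2}.$$
Hence $b_k'\le b_k$, which proves (5b). For $k=l$ equality holds, so $a_l'=a_l$, which proves (5a). ∎

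### B. The Superposition Scheme

Fix $\theta\in(0,1)$, by which we scale all rates and powers. We use Shannon's point-to-point theorem [11] in the following form.

**Lemma 2.** *Fix $\lambda,p\ge0$ and $s>0$. Let $m=\lfloor\lambda n\rfloor$ and $L\le\lceil\theta n\lambda C^p_s\rceil$. Draw independent codewords $x(w)\sim\mathcal N(0,\theta pI_m)$ for $w\in\{0,1\}^L$, and independent noise $Z\sim\mathcal N(0,sI_m)$. The probability that nearest-codeword decoding fails to recover $w$ from $x(w)+Z$ tends to zero as $n\to\infty$, uniformly in $L$ and $w$.*

*Proof.* See the Appendix. ∎

**Placement phase:** For $i\in[K-t+1]$, let layer $i$ of file $j$ consist of subfiles $W^{(i)}_{j,\mathcal I}$, $\mathcal I\in\mathcal F_i$, of $\lfloor\theta nR^{(i)}_{\mathcal I}\rfloor$ bits each. Higher layers are empty. Store $W^{(i)}_{j,\mathcal I}$ at the $t_i$ users in $\mathcal I$. By (2), at most $nM$ bits are stored in total.

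**Delivery phase:** Slot $\mathcal S$ has $m=\lfloor\lambda_{\mathcal S}n\rfloor$ channel uses, and any remaining channel uses carry zeros. The slot is to deliver
$$W^{(1)}_{d_k,\mathcal S\setminus\{k\}}\ \text{ to each }k\in\mathcal S,\qquad W^{(l+1)}_{d_k,\mathcal T\setminus\{k\}}\ \text{ to each }k\in\mathcal T. \tag{6}$$
These deliveries meet all requests. Indeed, suppose user $k$ lacks $W^{(i)}_{d_k,\mathcal I}$, where $i\le k$, so that $k\notin\mathcal I$. This subfile appears in slot $\mathcal I\cup\{k\}$ if $i=1$, and in slot $\mathcal I\cup\{i-1,k\}$ if $i\ge2$.

*Regrouping the bits.* For $k\in\mathcal S$, let $A_k$ be the first $\lceil\theta na_k\rceil$ bits of $W^{(1)}_{d_k,\mathcal S\setminus\{k\}}$, or the whole subfile if it is shorter. By (5a), $A_l$ is the whole subfile meant for user $l$.

For $k\in\mathcal T$, let $B_k$ be the leftover bits of $W^{(1)}_{d_k,\mathcal S\setminus\{k\}}$, followed by $W^{(l+1)}_{d_k,\mathcal T\setminus\{k\}}$. Then $B_k$ has at most $\theta nb_k$ bits. This follows from (5b) if no bits are left over, and from (5c) otherwise.

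Put $A=(A_k)_{k\in\mathcal S}$ and $B=(B_k)_{k\in\mathcal T}$. The subscripts in (6) show that

- each $k\in\mathcal S$ has cached every component of $A$ other than $A_k$;
- each $k\in\mathcal T$ has cached every component of $B$ other than $B_k$.

*Encoding.* For all possible values of $A$ and $B$, draw codewords
$$u(A)\sim\mathcal N\big(0,\theta(P-q)I_m\big),\qquad v(B)\sim\mathcal N(0,\theta qI_m),$$
independently of each other and across slots. In the slot, the server sends $u(A)+v(B)$.

*Decoding.* Fix the library and $\mathbf d$, so that only the codebooks and the noise are random. Let $Z_k$ now denote the noise within the slot.

User $k\in\mathcal S$ first chooses the nearest $u$-codeword among those that agree with its cache. These candidates are indexed by $A_k$ alone. The disturbance $v(B)+Z_k$ is independent of them, and is white Gaussian with variance $s=\theta q+\sigma_k^2$. Since $a_k\le\lambda C^{P-q}_s$, Lemma 2 with $p=P-q$ shows that this step fails with vanishing probability.

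User $k\in\mathcal T$ then subtracts the chosen codeword, and chooses the nearest $v$-codeword among those that agree with its cache. These candidates are indexed by $B_k$ alone. Unless the first step failed, the input to this step is $v(B)+Z_k$. By Lemma 2 with $p=q$ and $s=\sigma_k^2$, decoding from $v(B)+Z_k$ fails with vanishing probability. If no step fails, all the subfiles in (6) are delivered.

*Fixing the code.* By the law of large numbers, $\|X\|^2/n\to\theta P$ in probability. Whenever $\|X\|^2>nP$, let the server send zero instead, and count this as an error. The power constraint then always holds, and the added error probability vanishes.

All these estimates are uniform in the library and in $\mathbf d$. A union bound over the finitely many slots, users and demand vectors shows that the mean of $P_e$ over the codebooks tends to zero. Hence $P_e\to0$ for some sequence of fixed codebooks. The rate delivered to user $k$ tends to $\theta R_k$, so $c(R_1,\dots,R_K)$ is achievable for all $c\in(0,\theta)$. Since $\theta<1$ was arbitrary, Theorem 1 follows. ∎

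**Remark 2.** The scheme uses (3) only through (5). Theorem 1 therefore remains true if each slot is only required to satisfy (5) for some $q\in[0,P]$.

### C. Example

Take $K=4$, $t=2$, $P=2$ and $\sigma_k^2=5-k$, as in the numerical study of [3]. Consider the CDPC bounds in slot $\{1,3,4\}$ with $\alpha=1/2$, so that $q=4/5$. Table I shows the regrouping when (3) holds with equality in this slot.

**Table I.** An entry $x$ stands for the rate $\frac\lambda2\log_2x$.

| User $k$ | Bound (3a) | Bound (3b) | $a_k$ | $b_k$ | Moved to $v$ |
|---|---|---|---|---|---|
| 1 | 5/4 | – | 5/4 | – | none |
| 3 | 3/2 | 4/3 | 10/7 | 7/5 | 21/20 |
| 4 | 2 | 3/2 | 5/3 | 9/5 | 6/5 |

User 1 obtains its CDPC rate while treating $v$ as noise. For users 3 and 4, the bits that do not fit in $u$ exactly fill the spare room in $v$.

## V. Outer Bound

A placement is *uncoded* if the layers are bit strings and cache $k$ holds a fixed set of at most $nM_k$ library bits. We assume $N\ge K$, as does the proof in [3].

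**Theorem 2** ([3, Theorem 2]). *Let $N\ge K$, and let $(R_1,\dots,R_K)$ be achievable with uncoded placement and cache capacities $M_1,\dots,M_K$. For any distinct users $g_1,\dots,g_h$ with $\sigma_{g_1}^2\ge\dots\ge\sigma_{g_h}^2$, there are $\eta_1,\dots,\eta_h\ge0$ with sum one such that*
$$R_{g_k}\le C^{\eta_kP}_{\sum_{i>k}\eta_iP+\sigma_{g_k}^2}+\frac1N\sum_{i=1}^kM_{g_i},\qquad k\in[h]. \tag{7}$$

Like [3], we rely on the theorem of Bergmans [12]. Without caches, the capacity region $\mathcal B$ for independent messages to users $g_1,\dots,g_h$ consists of the non-negative vectors that satisfy (7), without its last term, for some such $\eta$. The region $\mathcal B$ is closed and convex.

We apply this theorem to an actual code, which avoids the single-letter argument in [3, Lemma 1]. The choice of messages comes from the converses for uncoded placement in [13] and [14]. A related Gaussian bound is [9, Theorem 3].

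*Proof.* Rename the chosen users $1,\dots,h$, and take a code with $P_e\le\varepsilon$. For $j\in[N]$, consider demands with $d_k\equiv k+j\pmod N$. Let $c_{k,j}$ count the bits of file $d_k$ held in at least one of caches $1,\dots,k$. Let $V_k$ consist of the bits that user $k$ wants and that none of these caches holds. The rate of $V_k$ is at least
$$\rho_{k,j}=\max\{R_k-c_{k,j}/n,\,0\}.$$

The strings $V_1,\dots,V_h$ lie in different files, so they are independent. Fix all other library bits at values for which the conditional error probability is at most $\varepsilon$. Cache $i$ is now a function of $V_1,\dots,V_{i-1}$.

Receiver $k$ can now recover $V_k$ without a cache. It adds independent noise to $Y_k$ to simulate the outputs of users $1,\dots,k-1$. It then runs decoders $1,\dots,k$ in order, rebuilding each cache from the strings already decoded. Each decoder fails with probability at most $\varepsilon$ when given the true cache, so the procedure fails with probability at most $k\varepsilon$. The added noise can be fixed without increasing this probability. We thus have a code without caches, with rates at least $(\rho_{k,j})_{k\in[h]}$ and error probability at most $h^2\varepsilon$.

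Let $\varepsilon\to0$ along a sequence on which all the bounded numbers $\rho_{k,j}$ converge. For each $j$ the limit vector lies in $\mathcal B$, and by convexity so does the average of these $N$ vectors. As $j$ varies, $d_k$ runs through every file once, so $\sum_jc_{k,j}\le n\sum_{i\le k}M_i$. The $k$-th coordinate of the average is therefore at least $R_k-\frac1N\sum_{i\le k}M_i$, which proves (7). ∎

## VI. Conclusions

The CSC and CDPC bounds of [3] both follow from one superposition code. In each slot, the two sets of constraints give a stronger user the same total rate and differ in how they divide it. Once the power split is matched to the weakest user, the cached side information allows the remaining difference to be removed by moving bits. For uncoded placement and $N\ge K$, the outer bound follows by reduction to a BC without caches. These arguments do not close the gap between the inner and outer bounds.

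## Appendix: Proof of Lemma 2

If $\lambda p=0$, then $L=0$ and there is nothing to decode. Otherwise $\delta=C^{\theta p}_s-\theta C^p_s$ is positive, because $C^p_s$ is strictly concave in $p$ and vanishes at $p=0$. Put $Y=x(w)+Z$ and
$$\Delta=\frac{\|Z\|^2}{2s}-\frac{\|Y\|^2}{2(\theta p+s)}.$$
This is a sum of $m$ i.i.d. terms of mean zero, so $\Delta/n\to0$ in probability.

For $w'\ne w$, the codeword $x(w')$ is independent of $(Y,Z)$. For every $y\in\mathbb R^m$, a Gaussian integral gives
$$\mathbb E\,e^{-\|y-x(w')\|^2/(2s)}=\Big(\frac s{\theta p+s}\Big)^{m/2}e^{-\|y\|^2/(2(\theta p+s))}.$$
By Markov's inequality,
$$\Pr\big\{\|Y-x(w')\|\le\|Z\|\ \big|\ Y,Z\big\}\le2^{-mC^{\theta p}_s}e^{\Delta}.$$
Since $L-mC^{\theta p}_s\le-\lambda\delta n+O(1)$, a union bound over $w'$ shows that the error probability is at most
$$\Pr\big\{e^\Delta>2^{\lambda\delta n/2}\big\}+2^{-\lambda\delta n/2+O(1)}.$$
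This bound tends to zero, and depends on neither $L$ nor $w$. ∎
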